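# Networks of Markov-modulated infinite-server queues with fast servers: sharp fluctuation bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a network of infinite-server queues with arrival rates of order $n$, modulated by a background chain accelerated by a factor $n^\alpha$. For bounded server speeds, Jansen, Mandjes, De Turck and Wittevrongel obtained Ornstein–Uhlenbeck fluctuations of order $n^\beta$, where $\beta=\max\{1/2,1-\alpha/2\}$. We determine how far this extends when the speeds are arbitrary numbers of size $O(n^\gamma)$. Our networks start empty and have $L\ge2$ queues, a sink, and a stationary background chain with $d\ge2$ states. We observe sets of queues that jobs leave at a bounded rate, such as the sink. With $m=(L-1)(d-1)-1$, we prove that their populations have standard deviation $O(n^{\beta^*})$, where
$$\beta^*=\max\Big\{\tfrac12,\ \min\big\{1,\ 1-\tfrac\alpha2+\tfrac m2(\gamma-\alpha)^+\big\}\Big\},$$
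and we construct networks that attain this order. In particular, for every $\gamma>\alpha$ there is a network of fixed size without a deterministic fluid limit. In the other direction, suppose that $\gamma\le\alpha$ or $m(\gamma-\alpha)<\alpha-1$. Then the population processes, centered by their means and divided by $n^\beta$, are tight, and every subsequential limit is a linear image of an Ornstein–Uhlenbeck process.

**Keywords.** Queueing networks ∘ infinite-server queue ∘ Markov modulation ∘ multiple time scales ∘ lower bounds

## 1. Introduction

Markov modulation is a standard way to model overdispersion in infinite-server systems. Exact distributions are rarely available, so one multiplies the arrival rates by $n$, accelerates the background chain by $n^\alpha$, and lets $n$ grow. Functional Central Limit Theorems (FCLTs) in this regime were proved for single queues in [2, 3], and for networks by Jansen, Mandjes, De Turck and Wittevrongel [1]. The fluid limit is that of the network with time-averaged rates. The fluctuations around it have order $n^\beta$, with $\beta=\max\{1/2,1-\alpha/2\}$, regardless of the size of the network.

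The server speeds in [1] stay bounded. A job then sees many background transitions during each service, which is the reason given there for replacing modulated speeds by their averages. A network may, however, contain short service stages next to long ones. It is therefore natural to ask how fast the servers may be before the conclusions of [1] fail.

Other results in the area do not settle this question. The diffusion approximations of Arapostathis, Pang and Zheng [4] use the same normalization and assume rate functions that are Lipschitz uniformly in $n$. For infinite-server queues this again means bounded speeds. Kang, Kurtz and Popovic [5] and Enger and Pfaffelhuber [6] prove central limit theorems for reaction networks with several time scales. They give sufficient conditions, which must be verified once the time scales of a particular model have been identified. We know of no earlier fluctuation bound for these networks that is uniform over growing speeds, and of no matching lower bound.

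The goal of this paper is to provide both. We assume only that the speeds are $O(n^\gamma)$, so they may lie on many different scales. The network starts empty and has $L$ queues, a sink and $d$ background states. We observe *slow* sets of queues, meaning sets that jobs leave at a bounded rate. Put $m=(L-1)(d-1)-1$. For $m\ge1$ we obtain four sharp thresholds.

| Property of the population of a slow set | Holds for all networks if and only if |
|---|---|
| Its mean is within $o(n^\beta)$ of that of the averaged network | $\gamma<\max\{\alpha/2,\ \alpha-1/2\}$ |
| It follows the averaged network on the fluid scale | $\gamma<\alpha$ |
| Its fluctuations around its mean are $O(n^\beta)$ | $\gamma\le\alpha+(\alpha-1)^+/m$ |
| Its fluctuations around its mean are $o(n)$ | $\gamma<\alpha+\alpha/m$ |

The last two lines come from our main result, the exact worst-case fluctuation exponent. Strictly below the third threshold, and whenever $\gamma\le\alpha$, we also prove an FCLT along subsequences.

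The lower bound rests on a network effect. Fast queues can detect a rare run of $m$ consecutive short background sojourns and release many jobs when it occurs. The difficulty in the upper bound is to show that no other arrangement of speeds does worse. We do so without identifying any time scales. Instead we order the queues by mean content and prove a reverse Hölder inequality by induction along this order. For the FCLT we also project onto the slow eigenspace of the generator, as in the aggregation theory of singularly perturbed chains [7].

Section 2 describes the model and the extremal network. Section 3 states the matching bounds and their consequences on the fluid scale. Section 4 states the diffusion limit, and Section 5 contains the proofs.

## 2. Model and preliminaries

### 2.1. Definition of the model

Fix $L,d\ge2$. The queues are indexed by $\mathcal I=\{0,1,\dots,L\}$. Queue $0$ is a sink that collects departed jobs. (In [1] the sink is counted among the $L$ queues.) Let $\mathcal Q=(q_{ij})$ be an irreducible generator on $d$ states, with invariant distribution $(\pi_i)$.

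While the background process $J=J^n$ is in state $i$, jobs arrive at queue $k$ at rate $\lambda^n_k(i)$, and each job in queue $k$ moves to queue $l\ne k$ at rate $\mu^n_{kl}(i)$. We have $\mu^n_{0l}=0$. Given $J$, arrivals are Poisson and jobs move independently. This is Model I of [1], to which that paper reduces its other forms of modulation.

**Assumption 2.1.** There are constants $\alpha>0$, $\gamma\ge0$ and $K$ such that, in the $n$-th system,

- the network is empty at time $0$;
- $J$ is stationary with generator $n^\alpha\mathcal Q$;
- $\sum_k\lambda^n_k(i)\le Kn$ and $\mu^n_{kl}(i)\le Kn^\gamma$ for all $i,k,l$.

Let $Q^n_k(t)$ be the number of jobs in queue $k$. A set used as a subscript denotes summation, so $Q^n_S=\sum_{k\in S}Q^n_k$. We call $S\subset\mathcal I$ **slow** if the speeds $\mu^n_{kl}(i)$ with $k\in S$ and $l\notin S$ are bounded in $n$. We take $K$ large enough to bound these speeds too.

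The sets $\{0\}$ and $\mathcal I$ are always slow. Our results therefore always cover the departure process $Q_0^n$ and the total population $Q^n_{\mathcal I}-Q^n_0$. When $\gamma=0$, every set is slow.

**Remark 2.2.** The empty start and the restriction to slow sets exclude two trivial obstructions. If $n$ jobs start in a very fast queue, then $J(0)$ can decide where they all go. If two queues exchange jobs at speed $n^\alpha$ in a direction dictated by $J$, then each fluctuates on the scale $n$. ◇

### 2.2. The conditional Poisson structure

Add a source index $*$, and put $\mathcal I_*=\mathcal I\cup\{*\}$. Define the matrix $A(i)$ on $\mathcal I_*$ as follows. On $\mathcal I$ it is the generator with off-diagonal entries $\mu^n_{kl}(i)$. Further, $A_{*k}(i)=\lambda^n_k(i)/n$, and the column $*$ is zero. Let
$$\partial_t\Phi(s,t)=\Phi(s,t)A(J(t)),\qquad \Phi(s,s)=I,\qquad x(t)=e_*\Phi(0,t),$$
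where $e_*$ is the unit row vector at $*$.

Given $J$, the trajectories of the jobs form a Poisson point process (see [8]). In particular, the $Q^n_k(t)$ are conditionally independent Poisson variables with means $nx_k(t)$. Hence
$$\operatorname{Var}Q^n_S(t)=n\,\mathbb Ex_S(t)+n^2\operatorname{Var}x_S(t),\qquad 0\le x_S(t)\le Kt. \tag{1}$$

Throughout, we use the notation
$$N=n^\alpha,\qquad r=n^{(\gamma-\alpha)^+},\qquad m=(L-1)(d-1)-1,\qquad \theta=r^m/N.$$
All speeds are at most $KrN$. The exponent $\beta^*$ of the abstract satisfies $n^{2\beta^*}=\max\{n,\,n^2\min\{1,\theta\}\}$.

### 2.3. A network that detects short sojourns

**Example 2.3.** Let $m\ge1$ and $\alpha<\gamma\le\alpha+\alpha/m$, so that $r\to\infty$ and $\theta\le1$. Put $v=n^\gamma=rN$ and $j_k=(k-1)(d-1)$. The background states are the integers modulo $d$, and $J$ jumps from $i$ to $i+1$ at rate $N$. Jobs arrive at queue $1$ at the constant rate $n$. The nonzero speeds are these:

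- each of the queues $2,\dots,L$ returns its jobs to queue $1$ at speed $v$, at all times;
- for $1\le k<L$, queue $k$ sends jobs to queue $k+1$ at speed $v$ while $J\equiv j_k$;
- queue $L$ sends jobs to the sink at speed $\theta v$ while $J\equiv j_L=m+1$.

Thus there is a gate behind each queue, and the gates open in the reverse of the order in which a job needs them. On its way from queue $1$ to the sink, a job must avoid being sent back during at least $m$ complete background sojourns. This is likely only if all of them have length $O(1/v)$, which has probability of order $r^{-m}$.

Heuristically, such runs occur at a rate of order $Nr^{-m}=1/\theta$, and each releases a fraction of order $\theta$ of all jobs. This suggests fluctuations of order $n\sqrt\theta=n^{\beta^*}$. We prove this in Section 5.4. ◇

## 3. Convergence results: the fluctuation exponent and the fluid limit

The first theorem holds for every network.

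**Theorem 3.1.** *Under Assumption 2.1, for every slow set $S$ and every $T>0$,*
$$\sup_{t\le T}\operatorname{Var}Q^n_S(t)\le C\,n^{2\beta^*},$$
*where $C$ depends only on $L,\mathcal Q,K$ and $T$. If $\beta^*<1$, then $\frac1n(Q^n_S-\mathbb EQ^n_S)\to0$ uniformly on compact intervals, in probability.*

The second shows that the exponent cannot be lowered for any value of the parameters.

**Theorem 3.2.** *For all $L,d\ge2$, $\alpha>0$ and $\gamma\ge0$, there are networks satisfying Assumption 2.1 and a time $t>0$ such that*
$$n^{-\beta^*}\big(Q^n_0(t)-\mathbb EQ^n_0(t)\big)$$
*is tight and none of its subsequential weak limits is constant.*

For these networks and $b<\beta^*$, no constants $a_n$ make $n^{-b}(Q^n_0(t)-a_n)$ tight. If $\beta^*=1$, then $\frac1nQ^n_0(t)$ has no deterministic limit along any subsequence. For each $\gamma>\alpha$, this happens with two background states as soon as $L\ge2+\alpha/(\gamma-\alpha)$.

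The process in [1] is centered by the fluid limit of the averaged network. The counterpart here is $\rho^n(t)=e_*\exp(tA^\pi)$, where $A^\pi=\sum_i\pi_iA(i)$.

**Proposition 3.3.** *Under Assumption 2.1, for every slow set $S$,*
$$\sup_{t\le T}\big|\tfrac1n\mathbb EQ^n_S(t)-\rho^n_S(t)\big|\le C\min\{1,n^{\gamma-\alpha}\}.$$
*For all $L,d,\alpha,\gamma$, there are networks for which this order is attained.*

These three results give the table in the introduction.

## 4. Convergence results: the diffusion limit

Define $\hat Q^n_S=n^{-\beta}(Q^n_S-\mathbb EQ^n_S)$. We have not assumed that any rates converge, so convergence can hold only along subsequences.

**Theorem 4.1.** *Impose Assumption 2.1, and suppose that $\gamma\le\alpha$ or $m(\gamma-\alpha)<\alpha-1$. Then every subsequence has a further subsequence along which*
$$(\hat Q^n_S)_{S\text{ slow}}\Rightarrow(Xb_S)_{S\text{ slow}}$$
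*in the Skorokhod space. Here the $b_S$ are constant column vectors, and the finite-dimensional row vector $X$ solves*
$$\mathrm dX(t)=X(t)H\,\mathrm dt+\mathrm dB(t)\,\sigma(t),\qquad X(0)=0,$$
*for a constant matrix $H$, a standard Brownian motion $B$, and a deterministic, locally bounded matrix function $\sigma$.*

**Remark 4.2.** Let $m\ge1$. By Theorem 3.2, the conclusion fails for some network whenever $\gamma>\alpha+(\alpha-1)^+/m$. The range in Theorem 4.1 is therefore optimal for $\alpha\le1$, and optimal up to its endpoint for $\alpha>1$.

We do not identify the limit at that endpoint, nor when $L=d=2$, $\alpha\le1$ and $\gamma>\alpha$. In both cases Theorem 3.1 still gives variance $O(n^{2\beta})$. ◇

## 5. Proofs and auxiliary results

We first collect estimates for finite Markov chains that do not depend on their rates. We then prove the reverse Hölder inequality, and deduce the four results in the order stated. The positive constants $c,C$ may depend on $L,\mathcal Q,K,T$ and on a moment order $p$. They never depend on $n$ or on the individual rates.

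### 5.1. Finite Markov chains with arbitrary rates

We use two classical facts.

**(F1) The matrix-forest theorem** [9]. Let $\tilde G$ be an $M\times M$ matrix with nonnegative off-diagonal entries and row sums $-\delta_1,\dots,-\delta_M\le0$. Then $\det(wI-\tilde G)$ and the entries of the adjugate of $wI-\tilde G$ are polynomials in $w$, the $\delta$'s and the off-diagonal entries. These polynomials have degree at most $M$ and nonnegative coefficients.

Consequently, if the off-diagonal entries of two generators agree up to a factor $\Lambda$, then their resolvents at any $w>0$ agree entrywise up to a factor $\Lambda^{2M}$ (compare [10]).

**(F2) The Dmitriev–Dynkin theorem** [11]. The eigenvalues of a generator on $M\ge2$ states lie in the sector $\{-se^{\mathrm i\varphi}:s\ge0,\ |\varphi|\le\pi/2-\pi/M\}$.

**Lemma 5.1.** *Let $G$ be an $M\times M$ matrix with nonnegative off-diagonal entries and row sums in $[0,\kappa]$. Let $\nu$ be a positive row vector with $\nu G\le\kappa\nu$. Write $|f|_1=\sum_z\nu(z)|f(z)|$, $P_t=e^{tG}$ and $\tilde G=G-\kappa I$. The following hold with $C=C(M,\kappa,T)$, where operator norms refer to either $|\cdot|_1$ or $|\cdot|_\infty$.*

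*(a) For every real function $f$ and every state $z$,*
$$\nu(z)\sum_{z'\ne z}G(z,z')\,|f(z')-f(z)|\le C(|f|_1+|Gf|_1).$$

*(b) If $0<|w|\le\Lambda\operatorname{dist}(w,\operatorname{spec}\tilde G)$, then $(wI-\tilde G)^{-1}$ has norm at most $(1+2\Lambda)^M/|w|$.*

*(c) For $0<t\le T$, the norm of $P_t$ is at most $C$, and that of $GP_t$ is at most $C/t$.*

*Proof.* (a) Let $G^0$ be the generator with the same off-diagonal entries as $G$. Then $\nu G^0\le\kappa\nu$ and $|G^0f|_1\le|Gf|_1+\kappa|f|_1$. Convexity gives Kato's inequality $G^0|f-a|\ge-|G^0f|$, pointwise, for every real $a$.

Take $a=f(z)$ and $h=|f-a|-|a|+|f|$, so that $0\le h\le2|f|$. The left side of (a) equals $\nu(z)(G^0|f-a|)(z)$. It is therefore at most
$$\nu G^0|f-a|+|G^0f|_1=\nu G^0h-\nu G^0|f|+|G^0f|_1\le2\kappa|f|_1+2|G^0f|_1.$$

(b) The semigroup $e^{t\tilde G}$ contracts both norms, so $(|w|I-\tilde G)^{-1}$ has norm at most $1/|w|$. By (F1), entrywise,
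$$\big|(wI-\tilde G)^{-1}\big|\le\frac{\det(|w|I-\tilde G)}{|\det(wI-\tilde G)|}\,(|w|I-\tilde G)^{-1}.$$
Each eigenvalue $\eta$ contributes a factor $\big||w|-\eta\big|/|w-\eta|\le1+2\Lambda$ to the quotient.

(c) The bound on $P_t$ follows from the contraction property. Put $\varphi_0=\pi/2-\pi/(2M+2)$. Apply (F2) to $\tilde G$ with a cemetery state added. It shows that (b) holds on the rays $w=-se^{\pm\mathrm i\varphi_0}$, with $\Lambda$ depending only on $M$. In particular, $w(wI-\tilde G)^{-1}$ has no pole at $0$. Integration along these rays gives
$$\tilde Ge^{t\tilde G}=\frac1{2\pi\mathrm i}\int e^{tw}\,w(wI-\tilde G)^{-1}\,\mathrm dw.$$
The norm of this integral is at most $C\int_0^\infty e^{-ts\cos\varphi_0}\mathrm ds\le C/t$. ∎

### 5.2. A dominating stationary network

On $\mathcal I_*\times\{1,\dots,d\}$, define
$$Gf(k,i)=\sum_lA_{kl}(i)f(l,i)+N\sum_jq_{ij}f(k,j),\qquad P_t=e^{tG}.$$
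Define $G_2$ on $\mathcal I_*^2\times\{1,\dots,d\}$ in the same way, with $A(i)\otimes I+I\otimes A(i)$ in place of $A(i)$. These matrices describe one job and two jobs, respectively, together with the background.

Extend $J$ to a stationary chain on $\mathbb R$. With $\mathbf 1$ the all-ones row vector, let
$$\xi(t)=\int_{-\infty}^te^{-(t-s)}\,\mathbf 1\,\Phi(s,t)\,\mathrm ds,\qquad\text{so that}\qquad \dot\xi=\mathbf 1-\xi+\xi A(J).$$
This is the fluid content of the network when every queue receives an extra unit input and loses mass at unit rate. We have
$$\xi_*=1,\qquad\xi_0\ge1,\qquad\xi_{\mathcal I}\le L+1+K,\qquad x(t)\le e^t\xi(t). \tag{2}$$

Omitted time arguments are $0$. Put
$$\nu(k,i)=\mathbb E[\xi_k;J=i],\qquad\nu_k=\mathbb E\xi_k,\qquad\nu^{(2)}(k,l,i)=\mathbb E[\xi_k\xi_l;J=i].$$
Stationarity gives the balance equations
$$\big(\nu(I-G)\big)(k,i)=\pi_i,\qquad\big(\nu^{(2)}(2I-G_2)\big)(k,l,i)=\nu(k,i)+\nu(l,i). \tag{3}$$
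Both $G$ and $G_2$ are block triangular with generators as diagonal blocks, so these equations have unique solutions. Lemma 5.1 applies to $(G,\nu)$ and to $(G_2,\nu^{(2)})$ with $\kappa=2K+2$.

We write
$$\|f\|=|f|_\infty+|Gf|_1,\qquad\nabla_{ij}f(k)=f(k,j)-f(k,i),\qquad\operatorname{osc}_kf=\max_{i,j}|\nabla_{ij}f(k)|.$$
The operators in Lemma 5.1(b) and (c) commute with $G$, so those bounds also hold for $\|\cdot\|$. For random variables, $\|\cdot\|_p$ is the $L^p$ norm.

**Lemma 5.2.** *If $q_{ij}>0$, then*
$$\nu(k,j)\ge\frac cr\,\nu(k,i),\qquad\nu(k,i)\,|\nabla_{ij}f(k)|\le\frac{C\|f\|}N. \tag{4}$$
*Moreover, for all $k$ and $i$,*
$$\nu(k,i)\ge c\,r^{1-d}\nu_k,\qquad\nu_k\operatorname{osc}_kf\le\frac{Cr^{d-2}\|f\|}N. \tag{5}$$

*Proof.* The balance equation at $(k,j)$ gives $CrN\nu(k,j)\ge Nq_{ij}\nu(k,i)$. The second part of (4) is Lemma 5.1(a).

Choose $i_0$ with $\nu(k,i_0)\ge\nu_k/d$. Every background state can be reached from $i_0$ by a path of at most $d-1$ transitions. Each of these transitions starts at a state $i$ with $\nu(k,i)\ge cr^{2-d}\nu_k$. Applying (4) along the path gives (5). ∎

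The next lemma is the core of the upper bound. Put $\nu_{\max}=\max_{1\le k\le L}\nu_k$ and $\ell=(L-2)(d-1)$.

**Lemma 5.3.** *For $1\le k\le L$ and $p\ge1$,*
$$\|\xi_k\|_p\le C\nu_{\max},\qquad\|\xi_k\|_p\le Cr^{(L-1)(d-1)}\nu_k. \tag{6}$$
*There is a constant $C_0$ such that, if $\nu_{\max}\ge C_0/N$, then*
$$\mathbb E[\xi_k^2;J=i]\le Cr^\ell\,\nu_k\,\nu(k,i). \tag{7}$$

*Proof.* *Step 1: a bound for sets of queues.* We adapt the argument behind Garsia's lemma [12]. Fix $\mathcal B\subset\{1,\dots,L\}$. The inflow into $k\in\mathcal B$ from outside $\mathcal B$ is
$$a_k(s)=1+\sum_{l\in\mathcal I_*\setminus\mathcal B}\xi_l(s)A_{lk}(J(s)).$$
Let $R_k(s,t)$ be $e^{-(t-s)}$ times the probability, given $J$, that a job in queue $k$ at time $s$ stays in $\mathcal B$ until time $t$. For $s\le0$, put
$$F(s)=\int_{-\infty}^s\sum_{k\in\mathcal B}a_k(u)R_k(u,0)\,\mathrm du.$$
Then $F(0)=\xi_{\mathcal B}(0)$. Also $F(s)\le\xi_{\mathcal B}(s)$, because $R_k(u,0)\le R_k(u,s)$. Therefore
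$$\xi_{\mathcal B}(0)^p\le p\int_{-\infty}^0\xi_{\mathcal B}(s)^{p-1}\sum_{k\in\mathcal B}a_k(s)R_k(s,0)\,\mathrm ds,$$
with equality for $p=1$.

Take expectations, using stationarity and the Markov property at time $s$. This gives $\mathbb E\xi_{\mathcal B}^p\le p\,\mathbb E[\xi_{\mathcal B}^{p-1}Z]$ and $\mathbb EZ=\nu_{\mathcal B}$, where
$$Z=\sum_{k\in\mathcal B}a_k(0)\int_0^\infty\mathbb E[R_k(0,t)\mid J(0)]\,\mathrm dt.$$
By Hölder's inequality, $\|\xi_{\mathcal B}\|_p\le p\|Z\|_p$.

Recall that $\xi_*=1$ and that the sink has no outflow. So $Z$ is a nonnegative linear combination of the variables $1_{\{J=i\}}$ and $\xi_l1_{\{J=i\}}$ with $l\in\{1,\dots,L\}\setminus\mathcal B$. Comparing the $L^p$ norm of each term with its mean, we obtain
$$\|\xi_{\mathcal B}\|_p\le C\nu_{\mathcal B}\Big(1+\max_{l\in\{1,\dots,L\}\setminus\mathcal B}\ \max_i\frac{\|\xi_l\|_p}{\nu(l,i)}\Big), \tag{8}$$
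where an empty maximum is $0$.

*Step 2: induction along the mean contents.* Relabel the queues so that $\nu_1\ge\dots\ge\nu_L$, and put $D_k=\max_{1\le l\le k}\|\xi_l\|_p/\nu_l\ge1$. Apply (8) to $\mathcal B=\{k,\dots,L\}$, for which $\nu_{\mathcal B}\le L\nu_k$.

The case $k=1$ gives the first part of (6) and $D_1\le C$. For $k\ge2$, (5) gives
$$D_k\le Cr^{d-1}D_{k-1}. \tag{9}$$
This proves the second part of (6).

*Step 3: the second queue costs no factor of $r$.* Let $\tau(j)=\sum_{k=1}^L\nu(k,j)$. Summing (3) over $k=1,\dots,L$ gives
$$N(\tau\mathcal Q)(j)=\tau(j)+\sum_{k=1}^L\nu(k,j)A_{k0}(j)-\pi_j\Big(L+\sum_{k=1}^LA_{*k}(j)\Big).$$
The left side sums to zero over $j$. Hence the nonnegative terms on the right are at most $L+K$, and $|(\tau\mathcal Q)(j)|\le C/N$. By irreducibility,
$$|\tau(i)-\pi_i(\nu_1+\dots+\nu_L)|\le C/N. \tag{10}$$

Put $\pi_{\min}=\min_i\pi_i$. Choose $C_0$ so large that $\nu_1\ge C_0/N$ implies $\tau(i)\ge\pi_{\min}\nu_1/2$ for all $i$. Assume from now on that $\nu_1\ge C_0/N$. There are two cases.

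- If $\nu_2\ge\pi_{\min}\nu_1/(4L)$, then $\|\xi_2\|_p\le C\nu_1\le C\nu_2$.
- Otherwise $\nu(1,i)\ge\tau(i)-L\nu_2\ge\pi_{\min}\nu_1/4$ for every $i$. Then (8) with $\mathcal B=\{2,\dots,L\}$ gives $\|\xi_2\|_p\le C\nu_2$.

So $D_2\le C$, and (9) yields $\|\xi_k\|_p\le Cr^\ell\nu_k$ for all $k$.

*Step 4: proof of (7).* Let $p>2$ and $\varepsilon=1/(p-1)$. Hölder's inequality gives $\mathbb E[\xi_k^2;J=i]\le\nu(k,i)^{1-\varepsilon}\|\xi_k\|_p^{1+\varepsilon}$. By Step 3 and (5),
$$\frac{\nu^{(2)}(k,k,i)}{\nu_k\,\nu(k,i)}\le C_\varepsilon\,r^{\ell+\varepsilon(\ell+d-1)}. \tag{11}$$

It remains to remove $\varepsilon$. The derivation of (11) is valid for all real $N,r\ge1$ and all nonnegative rates such that $\sum_kA_{*k}(i)\le K$, the speeds are at most $KrN$, and $\nu_{\max}\ge C_0/N$. For given $r$, let $\Psi(r)$ be the supremum of the left side of (11) over all these parameters, including $N$.

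By (3), $\nu$ and $\nu^{(2)}$ are rational functions of the parameters. By the Tarski–Seidenberg theorem, $\Psi$ is therefore semialgebraic. Every positive semialgebraic function on $[1,\infty)$ is asymptotic to $ar^q$ for some $a>0$ and rational $q$ (see [13]). Since (11) holds for arbitrarily small $\varepsilon$, we have $q\le\ell$. Finally, (11) bounds $\Psi$ on bounded intervals. This proves (7). ∎

**Lemma 5.4.** *If $q_{ij}>0$, then*
$$N\,\mathbb E\Big[\Big(\sum_{k\in\mathcal I_*}\xi_k|\nabla_{ij}f(k)|\Big)^2;\,J=i\Big]\le C\theta\|f\|^2.$$

*Proof.* It suffices to bound $\mathbb E[\xi_k^2;J=i]\,|\nabla_{ij}f(k)|^2$ by $Cr^m\|f\|^2/N^2$ for each $k$.

For $k\in\{*,0\}$ this follows from (2) and (4), since $\nu(k,i)\ge\pi_i$. For $1\le k\le L$ and $\nu_{\max}<C_0/N$, it follows from the first part of (6). In the remaining case, (7), (4) and (5) give the bound
$$Cr^\ell\cdot\nu_k\operatorname{osc}_kf\cdot\nu(k,i)|\nabla_{ij}f(k)|\le Cr^{\ell+d-2}\|f\|^2/N^2,$$
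and $\ell+d-2=m$. ∎

### 5.3. Proof of the upper bound

Write $x^f(t)=\sum_kx_k(t)f(k,J(t))$. For $i\ne j$, let $Y_{ij}$ be the compensated counting process of the jumps of $J$ from $i$ to $j$. Differentiating $u\mapsto x^{P_{t-u}f}(u)$ between jumps gives, for $s\le t$,
$$x^f(t)=x^{P_{t-s}f}(s)+\sum_{i\ne j}\int_s^t\sum_kx_k(u)\,\nabla_{ij}(P_{t-u}f)(k)\,\mathrm dY_{ij}(u). \tag{12}$$
This uses only that $x$ is adapted and solves $\dot x=xA(J)$.

For a deterministic family of functions $g=(g_u)$, put
$$\mathcal M(g)=\sum_{i\ne j}\int_0^T\sum_kx_k(u)\,\nabla_{ij}g_u(k)\,\mathrm dY_{ij}(u).$$
The martingale isometry, (2) and Lemma 5.4 give
$$\mathbb E\mathcal M(g)^2\le C\theta\int_0^T\|g_u\|^2\,\mathrm du. \tag{13}$$
For $s=0$, the first term on the right of (12) is $P_tf(*,J(0))$. By (4), it is within $C\|f\|/N$ of its mean. Hence
$$x^f(t)-\mathbb Ex^f(t)=\mathcal M(g^t)+O(\|f\|/N),\qquad g^t_u=1_{\{u\le t\}}P_{t-u}f. \tag{14}$$
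In particular, $\operatorname{Var}x^f(t)\le C\theta\|f\|^2$.

Let $S$ be slow, and put $1_S(k,i)=1_{\{k\in S\}}$. Slowness gives $G1_S\ge-C$. Since $\nu G\le\nu$, it follows that $|G1_S|_1\le\nu G1_S+C\le C$. Thus $\|1_S\|\le C$ and $\operatorname{Var}x_S(t)\le C\min\{1,\theta\}$. By (1), this is the variance bound of Theorem 3.1.

To obtain uniform statements, put $\bar Q=Q^n_S-\mathbb EQ^n_S$ and take a mesh $h\in[n^{-3/4},1]$. We claim that, with probability tending to one,
$$\bar Q(ah)-Cnh\le\bar Q(t)\le\bar Q((a+1)h)+Cnh \tag{15}$$
for all integers $0\le a\le T/h$ and all $t\in[ah,(a+1)h]$.

First, $\mathbb Ex_S$ is Lipschitz, because its derivative $\mathbb Ex^{G1_S}(t)$ is bounded by $C|G1_S|_1$. Second, with probability tending to one at most $2Kn(T+1)$ jobs arrive by time $T+1$. Until that number is exceeded, jobs leave $S$ with intensity at most $C'n$. A Poisson tail bound shows that the chance of more than $2C'nh$ such departures in some cell is at most $Ch^{-1}e^{-cnh}$. This proves (15).

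If $\beta^*<1$, apply the variance bound at the points of a fixed grid, use (15), and let $h\downarrow0$. This completes the proof of Theorem 3.1. ∎

### 5.4. Proof of the lower bound

If $\beta^*=\beta$, let jobs arrive directly at the sink at rate $n1_{\{J=1\}}$, with all other rates zero. The limit is then normal and nondegenerate by [1, Theorem 4.6].

Now suppose that $\beta^*>\beta$. Then $m\ge1$ and $\gamma>\alpha$. Replacing $\gamma$ by $\min\{\gamma,\alpha+\alpha/m\}$ does not change $\beta^*$, so we may use Example 2.3. For that network, $n^{\beta^*}=n\sqrt\theta$. Take $n$ so large that $r\ge2$, and put
$$t=2^{-L-3},\qquad f_s=P_s1_{\{0\}},\qquad y=x_1+\dots+x_L.$$
For $k\in\mathcal I$, $f_s(k,i)$ is the probability that a job started from $(k,i)$ is in the sink at time $s$.

*Step 1: jobs in queue 1 reach the sink at a bounded rate.* Let $p(k,j)=\sup_{s,i}P_s((1,i),(k,j))$. A job leaves queue $k\ge2$ at rate at least $v$, so the forward equation gives
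$$p(k,j)\le r^{-1}p(k,j-1)+1_{\{j\equiv j_{k-1}\}}\,p(k-1,j).$$
Iterate this once around the cycle, noting that $j_k\equiv j_{k-1}-1$. We get
$$p(k,j_k)\le r^{-d}p(k,j_k)+r^{1-d}p(k-1,j_{k-1}).$$
Hence $p(L,j_L)\le2^Lr^{-(m+1)}$. Since $\theta v=r^{m+1}$, it follows that
$$0\le\partial_sf_s(1,i)\le2^L,\qquad\mathbb Ex_0(t)\le2^Lt^2/2=t/16. \tag{16}$$

In particular $\mathbb Ey(t)\ge15t/16$. By (2) and (10), $\tau(i)\ge c$ for all $i$ and large $n$. The balance equation at $(1,i)$ gives $3v\,\nu(1,i)\ge v\sum_{k=2}^L\nu(k,i)$, so $\nu(1,i)\ge c$. By (4),
$$\operatorname{osc}_1f_s+\operatorname{osc}_*f_s\le C/N\qquad(s\le t). \tag{17}$$

*Step 2: the jumps of the martingale.* For $2\le k\le L$, let $e(k,i)$ be the probability that a job started from $(k,i)$ reaches the sink before queue $1$. Put $e(1,i)=0$.

The time needed to leave $\{2,\dots,L\}$ is stochastically bounded by an exponential variable of rate $v$. By the strong Markov property, (16) and (17),
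$$f_s(k,i)=\bar f_s+(1-\bar f_s)\,e(k,i)+O(1/N)\qquad(1\le k\le L,\ \ t/3\le s\le t),$$
where $\bar f_s=f_s(1,0)\le1/8$.

Comparing the exit speed with the return speed shows that $e\le\theta$. In background state $m$ the last gate is closed, and $J$ must jump before the job is sent back. Hence $e(k,m)\le\theta/r$. On the other hand,
$$e(L,m+1)\ge\frac{\theta v}{\theta v+v+N}\ge\frac\theta3.$$

Let $\mathcal M$ be the martingale in (14) for $f=1_{\{0\}}$, with terminal value $\mathcal M_t$. Suppose that $J$ jumps from $m$ to $m+1$ at a time $u\le2t/3$. Since $1/N\le\theta/r$, the estimates above give
$$\Delta\mathcal M_u=\sum_kx_k(u)\,\nabla_{m,m+1}f_{t-u}(k)\ge\theta\big(x_L(u)/6-C/r\big). \tag{18}$$

*Step 3: counting runs of short sojourns.* Let $T_1$ be the first time after $t/3$ at which $J$ enters state $0$. Split the subsequent sojourns into blocks of $Ld$, starting at times $T_1<T_2<\cdots$. Number the sojourns within a block from $0$.

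Call a block *good* if sojourn $0$ has length in $[1/N,2/N]$ and sojourns $1,\dots,m$ have lengths in $[1/v,2/v]$. Each block is good with probability $p_n\asymp r^{-m}$, independently of the past.

Condition on $J$, and consider a job that is in one of the queues $1,\dots,L$ at the start of a good block. With probability at least $c$ it is in $\{1,2\}$ within time $1/v$. For the rest of sojourn $0$ it moves between these two queues at speed $v$, because the gate of queue $2$ is closed. So it is in queue $2$ at the end of that sojourn with probability at least $c$.

With a further probability at least $c$, it then moves from $k$ to $k+1$ during sojourn $j_k$ for $k=2,\dots,L-1$, and makes no other move up to the end of sojourn $m$. At that moment, therefore, $x_L\ge c\,y(T_b)$, where $T_b$ is the start of the block.

Let $b_n=\lfloor Nt/(6Ld)\rfloor$. Then $T_{b_n}\to t/2$ in probability. On $[t/3,t]$ we have $y\ge t/3-x_0(t)$, and (16) gives $\mathbb P(x_0(t)>t/6)\le3/8$. Hence, for large $n$ and each $b\le b_n$, the event
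$$\{T_b\le3t/5,\ y(T_b)\ge t/6\}$$
has probability at least $1/2$.

Let $\mathcal N$ count the $b\le b_n$ for which this event occurs and block $b$ is good. Then
$$\mathbb E\mathcal N\ge b_np_n/2,\qquad\mathbb E\mathcal N^2\le b_np_n+(b_np_n)^2,\qquad b_np_n\asymp1/\theta\ge1.$$
The Paley–Zygmund inequality gives $\mathbb P(\mathcal N\ge c/\theta)\ge c$. By (18), for large $n$ each counted block produces a jump of at least $c\theta$. Thus the quadratic variation satisfies $\mathbb P([\mathcal M]_t\ge c\theta)\ge c$.

*Step 4: conclusion.* The Burkholder–Davis–Gundy and Doob inequalities give $\mathbb E|\mathcal M_t|^{3/2}\ge c\theta^{3/4}$. By (13), $\mathbb E\mathcal M_t^2\le C\theta$.

The variable in Theorem 3.2 differs from $\mathcal M_t/\sqrt\theta$ by a term that vanishes in $L^2$. This follows from (14) and from $\|Q^n_0(t)-nx_0(t)\|_2=O(\sqrt n)=o(n^{\beta^*})$. The sequence is therefore tight. By uniform integrability, every weak limit has mean zero and a positive absolute moment of order $3/2$. Such a limit is not constant. ∎

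### 5.5. Proof of the bound on the mean

The upper bound in Proposition 3.3 is trivial for $\gamma>\alpha$. So let $\gamma\le\alpha$, which means $r=1$. Define a generator on $\mathcal I$ by $\bar A_{kl}=\sum_i\nu(k,i)A_{kl}(i)/\nu_k$. Summing (3) over $i$ gives
$$(\nu_k)_{k\in\mathcal I}\,(I-\bar A)=\omega,\qquad\omega_k=1+A^\pi_{*k}\in[1,1+K]. \tag{19}$$
By (5), the off-diagonal entries of $\bar A$ and $A^\pi$ on $\mathcal I$ agree up to a constant factor. By (F1), the vector $\eta=\mathbf 1(I-A^\pi)^{-1}$ therefore satisfies $\eta_k\le C\nu_k$. As in (2), $\rho^n(s)\le e^s\eta$. Moreover, $\eta A^\pi\le\eta$ gives
$$\sum_k\eta_k|A^\pi_{kl}|\le(1+2|A^\pi_{ll}|)\,\eta_l\le Cn^\gamma\nu_l.$$

Put $g_s=P_{t-s}1_S$ and $\phi(s)=\sum_{k,i}\rho^n_k(s)\pi_ig_s(k,i)$. Then $\phi(0)=\mathbb Ex_S(t)$ and $\phi(t)=\rho^n_S(t)$. Using $\sum_i\pi_i(A^\pi-A(i))=0$ and then (5), we find
$$|\phi'(s)|=\Big|\sum_{k,l,i}\rho^n_k(s)\,\pi_i\big(A^\pi_{kl}-A_{kl}(i)\big)g_s(l,i)\Big|\le Cn^\gamma\sum_l\nu_l\operatorname{osc}_lg_s\le Cn^{\gamma-\alpha}.$$

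For sharpness, take $q_{ij}=1/d$ for $i\ne j$. Jobs arrive at queue $1$ at rate $n1_{\{J=1\}}$ and leave it at speed $n^\gamma$. They go to the sink if $J=1$, and otherwise to queue $2$, where they stay. Since $\mathbb P(J(u)=1\mid J(0)=1)=\frac1d+\frac{d-1}de^{-Nu}$, for every $t>0$ we have
$$\mathbb Ex_0(t)-\rho^n_0(t)=\frac{d-1}{d^2}\int_0^t(t-u)\,n^\gamma e^{-(n^\gamma+N)u}\,\mathrm du\asymp\min\{1,n^{\gamma-\alpha}\}.\qquad∎$$

### 5.6. Proof of the diffusion limit

We distinguish two cases.

- **Case I:** $\gamma\le\alpha$. Then $r=1$ and $\theta=1/N$.
- **Case II:** $\gamma>\alpha$ and $m(\gamma-\alpha)<\alpha-1$. Then $\beta=1/2$, and $n\theta$ is a negative power of $n$.

In both cases, $n\le n^{2\beta}$ and $n^2\theta\le n^{2\beta}$. By (14) with $f=1_S$, uniformly on $[0,T]$,
$$\hat Q^n_S=U_S+V_S+O(N^{-1/2}),\qquad U_S=n^{-\beta}(Q^n_S-nx_S),\qquad V_S(t)=n^{1-\beta}\mathcal M(g^t).$$
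In Case I, put $y_k=x_k/\nu_k$. By (2) and (6), all moments of $y_k(u)$ are bounded uniformly in $n$ and $u\le T$. By (5),
$$x_k(u)\,|\nabla_{ij}f(k)|\le C\,y_k(u)\,\|f\|/N. \tag{20}$$

*Step 1: tightness.* Let $s<t\le T$ and $\delta=t-s$. Lemma 5.1(c) gives $\|g^t_u-g^s_u\|\le C\min\{1,\delta/(s-u)\}$ for $u<s$. Hence
$$\int_0^T\|g^t_u-g^s_u\|^p\,\mathrm du\le C\delta\qquad(p=2,4). \tag{21}$$
We use the grid with mesh $h=n^{3(\beta-1)/2}$. It satisfies $h\ge n^{-3/4}$, $h\ge\theta\ge1/N$ and $nh=o(n^\beta)$.

In Case I, apply the martingale inequality $\mathbb E\mathcal M^4\le C\,\mathbb E\big(\langle\mathcal M\rangle^2+\sum|\Delta\mathcal M|^4\big)$. With (20) and (21), it gives
$$\mathbb E|V_S(t)-V_S(s)|^4\le C(\delta^2+\delta/N).$$

In Case II, (13) and (21) give $\mathbb E|V_S(t)-V_S(s)|^2\le Cn\theta\delta$. On each of the $O(\log n)$ dyadic levels of the grid, the sum of the squared increments thus has mean at most $Cn\theta$. So the maximum of $|V_S|$ over the grid has $L^2$ norm $O(\sqrt{n\theta}\log n)$, which tends to zero.

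We turn to $U_S$. Given $J$, the increment $Q^n_S(t)-Q^n_S(s)$ is the difference of two independent Poisson variables. They count the jobs that are in $S$ at only one of the two times. Write their means as $n\chi_+$ and $n\chi_-$.

Slowness gives $\chi_-\le C\delta$, and $\chi_+-\chi_-=x_S(t)-x_S(s)$. Put $\chi=\chi_++\chi_-$. As $\mathbb Ex_S$ is Lipschitz, $\mathbb E\chi\le C\delta$. By (13), (14) and (21), $\mathbb E\chi^2\le C(\delta^2+\theta\delta+N^{-2})$. Hence
$$\mathbb E|U_S(t)-U_S(s)|^4=n^{-4\beta}\,\mathbb E(3n^2\chi^2+n\chi)\le C\delta^2\qquad(\delta\ge h).$$

By Kolmogorov's criterion, the polygonal interpolations of $\hat Q^n_S$ on the grid are tight in $C[0,T]$. By (15), $\hat Q^n_S$ is asymptotically equivalent to its interpolation.

*Step 2: the Poisson part.* Fix slow sets $S_a$, times $t_a\le T$ and real numbers $c_a$, for finitely many $a$. Put $U=\sum_ac_aU_{S_a}(t_a)$ and $V=\sum_ac_aV_{S_a}(t_a)$.

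Given $J$, the variable $n^\beta U$ is the compensated sum of a bounded function over a Poisson process of total intensity $O(n)$. Thus
$$\mathbb E[e^{\mathrm iU}\mid J]=\exp\Big(-\tfrac12n^{1-2\beta}\sum_{a,b}c_ac_b\Gamma_{ab}+O(n^{1-3\beta})\Big),$$
where $\Gamma$ is symmetric and $\Gamma_{ab}=\sum_{k\in S_a,\,l\in S_b}x_k(t_a)\Phi_{kl}(t_a,t_b)$ for $t_a\le t_b$.

Apply (12) on $[t_a,t_b]$ to the solution that starts from the restriction of $x(t_a)$ to $S_a$. This solution is dominated by $x$, so the bound (13) applies to it. Hence $\Gamma_{ab}$ is within $C\sqrt\theta$ of $x^f(t_a)$ in $L^2$, where $f=1_{S_a}\cdot P_{t_b-t_a}1_{S_b}$. The product rule
$$G(f_1f_2)(z)=f_1(z)\,Gf_2(z)+\sum_{z'\ne z}G(z,z')f_2(z')\big(f_1(z')-f_1(z)\big)$$
and Lemma 5.1(a) give $\|f\|\le C$. Therefore $\operatorname{Var}\Gamma_{ab}\le C\theta\to0$, and
$$\mathbb E[e^{\mathrm iU}\mid J]-e^{-\mathbb EU^2/2}\to0\quad\text{in }L^1. \tag{22}$$

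*Step 3: the background part.* We show that
$$\mathbb Ee^{\mathrm iV}-e^{-\mathbb EV^2/2}\to0. \tag{23}$$
In Case II, $V\to0$ in $L^2$. So consider Case I. We first claim that
$$\nu^{(2)}(k,l,i)\ge c\,\nu_k\nu_l. \tag{24}$$

If $k$ or $l$ equals $*$, this is (5). For $k,l\in\mathcal I$, the argument for the first part of (4) shows that $\nu^{(2)}(k,l,i)$ is comparable to $\bar\nu_{kl}=\sum_i\nu^{(2)}(k,l,i)$. Summing (3) over $i$ gives
$$\big(\bar\nu(2I-\bar A_2)\big)_{kl}\ge\nu_k+\nu_l.$$
Here $\bar A_2$ is the generator on $\mathcal I^2$ obtained by averaging the rates out of $(k,l)$ with the weights $\nu^{(2)}(k,l,i)/\bar\nu_{kl}$. Its off-diagonal entries are comparable to those of $\bar A\otimes I+I\otimes\bar A$.

By (19), the product of the vector $(\nu_k\nu_l)$ with $2I-\bar A\otimes I-I\otimes\bar A$ has entries at most $(1+K)(\nu_k+\nu_l)$. Comparing the two resolvents by (F1) proves (24).

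The variable $V$ is the terminal value of the martingale $n^{1-\beta}\mathcal M(g)$ for a family with $\sup_u\|g_u\|\le C$. By (20), the expected sum of the fourth powers of its jumps is $O(1/N)$. Its predictable quadratic variation has the form
$$\sum_{k,l,i}\int_0^tc_{kli}(u)\,w_{kli}(u)\,\mathrm du,\qquad w_{kli}=y_ky_l1_{\{J=i\}},$$
with bounded deterministic coefficients $c_{kli}$. We show that its variance vanishes.

Formula (12) holds for $x\otimes x$ and $G_2$. Apply it to $f=1_{\{(k,l,i)\}}/(\nu_k\nu_l)$, whose $L^1(\nu^{(2)})$ norm is bounded by (2) and (6). Lemma 5.1(a), (c) and (24) give
$$\big|\nabla_{i'j'}(e^{uG_2}f)(k',l')\big|\le\frac C{Nu\,\nu_{k'}\nu_{l'}}\qquad\text{whenever }q_{i'j'}>0.$$
Let $(\mathcal F_s)$ be the filtration of $J$. By the martingale isometry and the bound on the fourth moments of the $y_k$, for $s<t$,
$$\operatorname{Var}\mathbb E[w_{kli}(t)\mid\mathcal F_s]\le\frac C{N(t-s)^2}.$$
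The covariance of $w_{k'l'i'}(s)$ and $w_{kli}(t)$ is thus bounded, and it tends to zero when $s\ne t$. By dominated convergence, the variance of the quadratic variation tends to zero.

Its mean is uniformly Lipschitz in $t$, so every subsequence has a further one along which the mean converges. The Martingale Central Limit Theorem [14, Theorem 7.1.4] now gives (23).

Since $V$ is a function of $J$ and $\mathbb E[U\mid J]=0$, (22) and (23) imply
$$\mathbb Ee^{\mathrm i(U+V)}-e^{-\mathbb E(U+V)^2/2}\to0.$$
It remains to find a subsequence along which the covariances converge to those in Theorem 4.1.

*Step 4: the slow eigenspace.* Pass to a subsequence along which each eigenvalue of $\tilde G=G-\kappa I$, ordered by modulus, either stays bounded or tends to infinity. Let $\Pi$ be the real spectral projection belonging to the bounded eigenvalues.

For each sufficiently large fixed $R$ and all large $n$, no eigenvalue has modulus in $[R/2,2R]$. Integrating the resolvent over $|w|=R$ and using Lemma 5.1(b) shows that $\Pi$ and $G\Pi$ are bounded uniformly in $n$, for both $|\cdot|_\infty$ and $\|\cdot\|$.

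Next integrate $e^{uw}(wI-\tilde G)^{-1}$ over the boundary of $\{|w|\ge R,\ |\arg(-w)|\le\varphi_0\}$. For $0<u\le T$, this gives
$$\limsup_n\|P_u(I-\Pi)\|\le Ce^{-cuR}+C\int_R^\infty e^{-cus}\,\frac{\mathrm ds}s.$$
The constants do not depend on $R$, so the left side is zero.

Let $S$ be slow and $f=(I-\Pi)1_S$. Then $\|f\|\le C$, and $\|P_uf\|\to0$ for each $u>0$. Since $|f-P_uf|_1\le Cu$, we also have $|f|_1\to0$.

Put $Q^n_*=n$ and $Q^f(t)=\sum_{k\in\mathcal I_*}Q^n_k(t)f(k,J(t))$. The conditional Poisson structure, (13) and (14) give
$$\operatorname{Var}Q^f(t)\le Cn|f|_1+Cn^2\theta\int_0^t\|P_uf\|^2\,\mathrm du+Cn^2/N^2=o(n^{2\beta}). \tag{25}$$

*Step 5: identification of the limit.* Let the columns of $F$ be a Euclidean orthonormal basis of the range of $\Pi$. Write $GF=FH^n$ and $\Pi1_S=Fb^n_S$. By Step 4, $H^n$ and $b^n_S$ are bounded, and the columns of $F$ are bounded in $\|\cdot\|$. Along a further subsequence, $H^n\to H$ and $b^n_S\to b_S$.

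Define the row vector $X^n=n^{-\beta}(Q^F-\mathbb EQ^F)$. By (25), $\hat Q^n_S(t)-X^n(t)b^n_S\to0$ in $L^2$ for each $t$. By Dynkin's formula,
$$W^n(t)=X^n(t)-\int_0^tX^n(s)H^n\,\mathrm ds$$
is a centered martingale. By (4), $W^n(0)=O(n^{1-\beta}/N)\to0$.

Arrivals and services contribute $O(n^{1-2\beta})$ to the growth rate of its variance, by Lemma 5.1(a). For the background jumps, use
$$\mathbb E\Big[\Big(\sum_kQ^n_k\nabla_{ij}f(k)\Big)^2\,\Big|\,J\Big]=n^2\Big(\sum_kx_k\nabla_{ij}f(k)\Big)^2+n\sum_{k\in\mathcal I}x_k|\nabla_{ij}f(k)|^2.$$
By Lemmas 5.4 and 5.1(a), they contribute $O(n^{2-2\beta}\theta+n^{1-2\beta})=O(1)$.

The covariance matrices of $W^n(t)$ are therefore uniformly Lipschitz on compact intervals. Along a further subsequence, they converge locally uniformly to $\int_0^t\sigma(s)^{\mathsf T}\sigma(s)\,\mathrm ds$ for some locally bounded $\sigma$. Finally,
$$X^n(t)=W^n(t)+\int_0^tW^n(s)H^ne^{(t-s)H^n}\,\mathrm ds,$$
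so the covariance function of $X^n$ converges to that of the process $X$ in Theorem 4.1. Together with Steps 1–3, this proves the theorem. ∎
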